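\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Posterior convergence from one inequality]{Posterior convergence for approximated unknowns from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bayesian inverse problem with dominated noise is considered on locally convex Souslin spaces. Lasanen proved that, when the likelihood is uniformly integrable, the posterior distributions inherit setwise convergence and convergence in variation from the approximated priors, and also weak convergence if the likelihood is almost everywhere continuous. A single short proof is given for all three modes. It approximates the likelihood from below and uses no earlier theorem on convergence of measures. Weak and norm convergence of the conditional means are deduced, and the uniform integrability is shown to be necessary.
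\end{abstract}

\keywords{Statistical inverse problems, posterior distributions, convergence of measures, uniform integrability}
\subjclass[2020]{Primary: 60B10, 65J22; Secondary: 60B11, 62C10}

\maketitle

\section{Introduction}

In a statistical inverse problem, an unknown $X$ is seen through an observation $Y=L(X)+\varepsilon$, and the answer sought is the conditional distribution of $X$. Computations are made with approximations $X_n$ of the unknown, which raises the following question.

\emph{If the prior distributions of $X_n$ converge to that of $X$, do the posterior distributions at a fixed observation converge in the same sense?}

Lasanen \cite{las} answered it for dominated noise on locally convex Souslin spaces. Recall that a Hausdorff space is Souslin if some complete separable metric space maps continuously onto it. The space of unknowns need not be metrizable, and the likelihood may be unbounded and discontinuous. We keep this generality and give shorter arguments for the first two of the following topics. The third comes out of the same proof.
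\begin{enumerate}
\item[(i)] Convergence of the posterior distributions weakly, setwise and in variation \cite[Theorems 4.4 and 4.7]{las}.
\item[(ii)] Convergence of the conditional means \cite[Theorems 4.5 and 4.6]{las}.
\item[(iii)] Necessity of the integrability condition.
\end{enumerate}

\subsection{Case (i): Posterior convergence}

The weak convergence in \cite{las} is obtained by the standard route. One uses that Borel measures on a Souslin space are Radon, applies the portmanteau theorem on that space, passes to image measures on the line, applies the portmanteau theorem in the other direction, and truncates. The two stronger modes have a separate proof, based on a common dominating measure, Radon--Nikodym densities and Egorov's theorem.

In Theorem \ref{main}, one estimate, \eqref{key}, replaces both arguments. Since posteriors have total mass one, it is enough to bound their difference on one side. The likelihood may therefore be replaced by a minorant, and the resulting error is integrated against the limiting prior only. The minorant is continuous for weak convergence and simple for the other two modes. The same approximation bounds the normalizing constants. Apart from the definitions, the proof needs only the Lindel\"of property and monotone convergence.

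\subsection{Case (ii): Conditional means}

A change of the likelihood reduces unbounded integrands to Case (i); see Theorem \ref{weakmean}. Norm convergence of the means in a separable Banach space, proved in \cite{las} through the Skorokhod representation, then follows by integrating the distance to a finite-dimensional subspace; see Theorem \ref{normmean}.

\subsection{Case (iii): Necessity}

The proof uses uniform integrability only to control the normalizing constants. Theorem \ref{converse} shows that it is equivalent to their convergence, and also to the convergence of the posteriors.

\emph{Notations:} We write $m(f)=\int f\,dm$ and do not distinguish a Borel measure from its completion. The distribution of a random variable $W$ is $\mu_W$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $t^+=t\vee0$.

\subsection{A literature review}

Lassas, Saksman and Siltanen \cite{lss} studied posterior convergence through a fixed version of the Bayes formula, and Helin \cite{helin} started from weakly converging priors. Both works concern Gaussian noise. Quantitative bounds for perturbed priors were found later under stronger assumptions, for example by Sprungk \cite{sprungk} for bounded likelihoods on Polish spaces. Gimperlein and Oberguggenberger \cite{go} give elementary proofs for a fixed Gaussian prior with perturbed data and forward map.

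The closest general results are limit theorems for integrals against varying measures. For weak convergence on metric spaces, see Billingsley \cite[Section 5]{bill}, Serfozo \cite{serfozo}, and Feinberg, Kasyanov and Liang \cite[Corollary 2.8]{fkl}. Setwise convergence is treated by Royden \cite{royden}, and convergence in variation by Feinberg, Kasyanov and Zgurovsky \cite[Corollary 1.8]{fkz}. Each mode of Case (i) is a quick corollary of the corresponding limit theorem, once that is available on the space at hand, but the limit theorem then contains the work. Our simplification concerns the complete argument from the definitions, and none of these results is used below.

The devices that we combine are classical. Continuous minorants underlie the portmanteau theorem on completely regular spaces (see \cite{topsoe} and \cite[Chapter 8]{bogm}), and simple minorants underlie Fatou's lemma for setwise convergence \cite{royden}. Turning a one-sided bound into convergence by means of the total mass is the idea of Scheff\'e's lemma \cite{scheffe}. The compactness argument for the means is in the spirit of de Acosta's flat concentration \cite{acosta}. The equivalence between uniform integrability and convergence of the integrals of non-negative functions is also well known \cite{bill,serfozo}.

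\section{The representation of posterior distributions}

We begin with the only property of Souslin spaces that is needed.
\begin{enumerate}
\item[(L)] Every family of open sets has a countable subfamily with the same union.
\end{enumerate}
This holds in a separable metric space, which has a countable base, and it passes to continuous images by taking preimages.

The setting of \cite[Section 4]{las} is the following.

\begin{definition}
\emph{Assumption A} consists of these conditions.
\begin{enumerate}
\item $F$ and $G$ are locally convex Souslin spaces with their Borel $\sigma$-algebras, and $L:F\to G$ is continuous.
\item On a complete probability space, each of the $F$-valued random variables $X,X_1,X_2,\dots$ is independent of the $G$-valued noise $\varepsilon$. The priors are $m=\mu_X$ and $m_n=\mu_{X_n}$.
\item There are a $\sigma$-finite measure $\nu$ on $G$ and a function $\rho:F\times G\to[0,\infty)$, measurable for $m\times\nu$ and for every $m_n\times\nu$, such that $d\mu_{\varepsilon+L(x)}=\rho(x,\cdot)\,d\nu$ for all $x\in F$.
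\end{enumerate}
\end{definition}

Let us recall how the Bayes formula arises. By (L), open subsets of the Souslin space $F\times G$ are countable unions of open rectangles, so $(x,z)\mapsto L(x)+z$ is measurable for the product $\sigma$-algebra. For $Y=L(X)+\varepsilon$, independence and Tonelli's theorem give
\[
P(X\in U,\ Y\in V)=\int_V m\bigl(1_U\,\rho(\cdot,y)\bigr)\,d\nu(y).
\]
The choice $U=F$ shows that $m(\rho(\cdot,y))$ is the $\nu$-density of $\mu_Y$. It is thus positive and finite $\mu_Y$-a.e., and $m(1_U\rho(\cdot,y))/m(\rho(\cdot,y))$ is a conditional probability of $X\in U$ given $Y=y$. The same applies to $X_n$ given $L(X_n)+\varepsilon=y$.

\begin{definition}
A \emph{weight} is a function $r:F\to[0,\infty)$, measurable for $m$ and for every $m_n$, such that $Z=m(r)$ and all $Z_n=m_n(r)$ are positive and finite. Its \emph{posteriors} are the Borel probability measures given by
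\begin{equation}\label{post}
\mu(g)=\frac{m(gr)}{Z},\qquad \mu_n(g)=\frac{m_n(gr)}{Z_n}.
\end{equation}
\end{definition}

The set $M_0$ of admissible observations in \cite{las} consists of those $y$ for which $r=\rho(\cdot,y)$ is a weight. The posterior distributions $\mu(\cdot,y)$ and $\mu_n(\cdot,y)$ studied there are then the measures \eqref{post}. Hence it suffices to prove the results for an arbitrary weight.

\section{Converging approximations}

In this section, $m$ and $m_n$ are Borel probability measures on a locally convex Souslin space $F$.

\begin{definition}
We consider three \emph{modes} of convergence of $m_n$ to $m$:
\begin{enumerate}
\item[(i)] \emph{weak}, if $m_n(h)\to m(h)$ for every bounded continuous $h$;
\item[(ii)] \emph{setwise}, if $m_n(U)\to m(U)$ for every Borel set $U$;
\item[(iii)] \emph{in variation}, if $m_n(U)\to m(U)$ uniformly over the Borel sets $U$.
\end{enumerate}
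The \emph{test functions} are the bounded continuous functions in mode (i), and the Borel functions with finitely many values in modes (ii) and (iii). A function $f\ge0$ is \emph{uniformly integrable} if
\[
\tau_f(C):=\sup_n m_n\bigl(f1_{\{f>C\}}\bigr)\to0\qquad\text{as }C\to\infty .
\]
\end{definition}

In each mode, products of test functions are test functions, and convergence gives $m_n(h)\to m(h)$ for every test function $h$.

\begin{lemma}\label{below}
Let $f:F\to[0,\infty)$ be $m$-measurable and, in the weak mode, continuous at $m$-almost every point. If $H$ is the set of test functions $h$ with $0\le h\le f$ everywhere, then $m(f)=\sup_{h\in H}m(h)$.
\end{lemma}

\begin{proof}
In modes (ii) and (iii), make $f$ Borel by setting it to zero on a Borel null set. The claim is then the definition of the integral.

In mode (i), let $f$ be continuous at $a$ and let $0<t<f(a)$. There is a continuous seminorm $p$ such that $f(x)>t$ whenever $p(x-a)<1$, and then $t(1-p(\cdot-a))^+\in H$. Hence $\sup_{h\in H}h(a)=f(a)$. For each rational $t$, use (L) to select countably many of the open sets $\{h>t\}$, $h\in H$, with the same union as all of them. The functions $h_1,h_2,\dots$ so selected have the same pointwise supremum as $H$. Thus the functions $h_1\vee\dots\vee h_k\in H$ increase to $f$ $m$-a.e., and monotone convergence applies.
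\end{proof}

\begin{theorem}\label{main}
Let $m_n$ converge to $m$ in one of the three modes, and let $r$ be a uniformly integrable weight. In the weak mode, assume also that $r$ is continuous at $m$-almost every point. Then $\mu_n$ converges to $\mu$ in the same mode.
\end{theorem}

\begin{proof}
A test function $h$ with $0\le h\le(C-r)^+$, where $C>0$, satisfies
\[
r\le C-h+r1_{\{r>C\}},
\]
so $\limsup_n Z_n\le C-m(h)+\tau_r(C)$. By Lemma \ref{below}, the infimum of $C-m(h)$ over such $h$ is $m(r\wedge C)\le Z$. Letting $C\to\infty$, we get
\begin{equation}\label{mass}
\limsup_n Z_n\le Z .
\end{equation}

Now let $g$ and $h$ be test functions with $0\le g\le1$ and $0\le h\le r$. Since $gh\le gr\le gh+(r-h)$,
\begin{equation}\label{key}
\begin{split}
Z\,(\mu-\mu_n)(g)&=m(gr)-m_n(gr)+(Z_n-Z)\mu_n(g)\\
&\le (m-m_n)(gh)+m(r-h)+(Z_n-Z)^+ .
\end{split}
\end{equation}
In the last line, the first and third terms tend to zero, and Lemma \ref{below} lets us choose $h$ so that the second is arbitrarily small. Hence $\limsup_n(\mu-\mu_n)(g)\le0$. The same bound for $1-g$ gives $\mu_n(g)\to\mu(g)$, which settles modes (i) and (ii).

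In mode (iii), these limits are uniform over $g=1_U$. Indeed, only the first term of the bound depends on $U$, and for $h=\sum_{j=1}^k c_j1_{A_j}$ it equals $\sum_{j=1}^k c_j(m-m_n)(U\cap A_j)$.
\end{proof}

With $r=\rho(\cdot,y)$ and $y\in M_0$, the weak mode is \cite[Theorem 4.4]{las}. The hypothesis of \cite[Theorem 4.7]{las} is phrased as in the next statement, together with a boundedness condition that we do not need.

\begin{corollary}\label{strong}
Let $r$ be a weight such that $\sup_n m_n(r1_{U_i})\to0$ whenever the Borel sets $U_i$ decrease to the empty set. If $m_n\to m$ setwise or in variation, then $\mu_n\to\mu$ in the same mode.
\end{corollary}

\begin{proof}
Choose Borel functions $0\le r_n\le r$ with $r_n=r$ $m_n$-a.e. Then $\tilde r=\sup_n r_n$ is finite, Borel, and equal to $r$ a.e.\ for every $m_n$. Taking $U_i=\{\tilde r>i\}$ gives $\tau_r(i)\to0$, so Theorem \ref{main} applies.
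\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4.7]{las} are printed with the measures $r\,d\mu_n$, whereas the proof there uses $r\,d\mu_{X_n}$, as we did. The printed version is covered too. It assumes $\mu_n(r)\le K$ for some $K$ and all $n$, so $Z_n^2\le m_n(r^2)\le KZ_n$. Hence $m_n(r^2)\le K^2$ and $\tau_r(C)\le K^2/C$.
\end{remark}

We turn to the conditional means. For a continuous linear functional $\alpha$ on $F$, the choice $w=|\alpha|$ and $g=\alpha$ below gives \cite[Theorem 4.5]{las}.

\begin{theorem}\label{weakmean}
Let $m_n\to m$ weakly, let the weight $r$ be continuous at $m$-almost every point, and let $w:F\to[0,\infty)$ be continuous. If $r$ and $wr$ are uniformly integrable and $m(wr)<\infty$, then $\mu_n(g)\to\mu(g)$ for every continuous $g$ with $|g|\le w$.
\end{theorem}

\begin{proof}
Put $v=1\vee w$. Since $vr=r\vee wr$, we have $\tau_{vr}\le\tau_r+\tau_{wr}$, so $vr$ is a uniformly integrable weight. Its posteriors $\tilde\mu_n$ converge weakly to $\tilde\mu$ by Theorem \ref{main}. The functions $g/v$ and $1/v$ are bounded and continuous, and $\tilde\mu(1/v)>0$. Therefore
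\[
\mu_n(g)=\frac{\tilde\mu_n(g/v)}{\tilde\mu_n(1/v)}\longrightarrow\frac{\tilde\mu(g/v)}{\tilde\mu(1/v)}=\mu(g).\qedhere
\]
\end{proof}

The next result is \cite[Theorem 4.6]{las}.

\begin{theorem}\label{normmean}
Let $F$ be a separable Banach space, and let the assumptions of Theorem \ref{weakmean} hold with $w=\|\cdot\|$. Then the Bochner integrals $b_n=\int x\,d\mu_n(x)$ converge in norm to $b=\int x\,d\mu(x)$.
\end{theorem}

\begin{proof}
The integrals exist because $F$ is separable and $\mu_n(w)$ and $\mu(w)$ are finite. By Theorem \ref{weakmean}, $b_n\to b$ weakly in $F$, and $\|b_n\|\le\mu_n(w)$ is bounded. It remains to see that $\{b_n\}$ is totally bounded, since then it is relatively compact with $b$ as its only cluster point.

Take increasing finite-dimensional subspaces $F_k$ with dense union, and let $d_k(x)$ be the distance from $x$ to $F_k$. These are continuous seminorms with $w\ge d_k\downarrow0$. By Theorem \ref{weakmean},
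\[
d_k(b_n)\le\mu_n(d_k)\longrightarrow\mu(d_k)\qquad\text{as }n\to\infty,
\]
and $\mu(d_k)\to0$ by dominated convergence. So, for each $\delta>0$, all but finitely many $b_n$ lie within $\delta$ of a bounded subset of one $F_k$. This gives total boundedness.
\end{proof}

The convergence theorems of \cite{las} are now proved. We add the converse.

\begin{theorem}\label{converse}
Let $m_n\to m$ in one of the three modes, and let $r$ be a weight, continuous at $m$-almost every point if the mode is weak. The following are equivalent:
\begin{enumerate}
\item[(a)] $r$ is uniformly integrable;
\item[(b)] $Z_n\to Z$;
\item[(c)] $\mu_n\to\mu$ in the same mode.
\end{enumerate}
\end{theorem}

\begin{proof}
If $f$ is a non-negative continuous function of $r$, Lemma \ref{below} gives
\begin{equation}\label{fatou}
\liminf_n m_n(f)\ge m(f).
\end{equation}
Taking $f=r$ shows that (b) is equivalent to \eqref{mass}. The two parts of the proof of Theorem \ref{main} thus yield (a)$\Rightarrow$(b) and (b)$\Rightarrow$(c).

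Assume (c). Since $\mu\ll m$ and $\mu_n\ll m_n$, inequality \eqref{fatou} also holds for the posteriors. For $q=1/(1+r)$ we have $rq=1-q$, and so
\[
\limsup_n Z_n=\limsup_n\frac{1-m_n(q)}{\mu_n(q)}\le\frac{1-m(q)}{\mu(q)}=Z .
\]
This proves (b).

Assume (b). From $r1_{\{r>2C\}}\le2(r-r\wedge C)$ and \eqref{fatou} we obtain
\[
\limsup_n m_n\bigl(r1_{\{r>2C\}}\bigr)\le2\bigl(Z-m(r\wedge C)\bigr),
\]
which tends to zero as $C\to\infty$. For each fixed $n$, the integral on the left also decreases to zero, because $Z_n<\infty$. Together these give (a).
\end{proof}

\section{An example of noise and prior approximations}

Let $F=\ell^2$, $G=\mathbf R^{\mathbf N}$ and $L(x)=(x_i/i)_{i\ge1}$. Let $\varepsilon$ have independent standard normal coordinates, and take $\nu=\mu_\varepsilon$. By the Cameron--Martin formula \cite[Corollary 2.4.3]{bog}, the translate of $\nu$ by $u\in\ell^2$ has the density $\exp\sum_i(u_iy_i-u_i^2/2)$. For $\nu$-almost every $y$, and hence for $\mu_Y$-almost every $y$, we have $a:=(\sum_i y_i^2/i^2)^{1/2}<\infty$ and $\sum_i y_i^2=\infty$. At such an observation we may use the likelihood
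\[
r(x)=\exp\sum_{i}\Bigl(\frac{x_iy_i}{i}-\frac{x_i^2}{2i^2}\Bigr)\le e^{a\|x\|}.
\]
It is positive and continuous. It is also unbounded, as its value at $(y_1,2y_2,\dots,ky_k,0,\dots)$ is $\exp(\frac12\sum_{i\le k}y_i^2)$.

Suppose that $\mathbf E\,e^{(a+1)\|X\|}<\infty$. If $X_n$ is the projection of $X$ onto the first $n$ coordinates, then $m_n\to m$ weakly and $(1+\|X_n\|)r(X_n)\le e^{(a+1)\|X\|}$. By Theorems \ref{main} and \ref{normmean}, the posteriors converge weakly and their means converge in norm.

On the other hand, choose points $z_n\in F$ with $r(z_n)\ge n^2$, and put $m_n=(1-\frac1n)m+\frac1n\delta_{z_n}$. These priors converge to $m$ in variation, but $Z_n\ge n$. By Theorem \ref{converse}, the posteriors do not converge to $\mu$ even weakly.

\section{Conclusions}

The three modes of posterior convergence follow from the estimate \eqref{key}, and the results on conditional means follow from the weak mode. The topology enters Theorem \ref{main} only through the continuous minorants of Lemma \ref{below}. When the priors converge, and the likelihood is almost everywhere continuous in the weak mode, the posteriors converge exactly when the normalizing constants do. Rates of convergence have not been considered here.

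\end{document}
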